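# A SHORT PROOF OF THE RISK BOUND FOR RANDOM REGRESSION GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the risk bound of Caponnetto and Smale for regression by random merges and splits, with the same algorithm, hypothesis and constant. The weak learning hypothesis is put in a linear form, and each iteration is compared with a step of prescribed length. The resulting inequalities telescope. The argument applies to every stopping time, and shows that a later stop improves the rate from $m^{-1/6}$ to $m^{-1/4}$, up to logarithmic factors.

## 1. Introduction

Regression trees such as CART [2] build a partition of the input space by repeated splitting. A regression graph may also merge cells on which it predicts similar values. Merges of this kind were introduced for classification by Mansour and McAllester [11] and carried over to regression by Kalai [9]. Caponnetto and Smale [3] studied a version with random cuts of arbitrary shape, and bounded its risk under a weak learning hypothesis. This paper gives a simpler proof of their main result, [3, Theorem 1].

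The proof in [3], which is the only earlier one we know, starts from the exact gain of a split. The lower bound on this gain is quadratic in the excess risk. It leads to a perturbed quadratic recurrence with three time-dependent coefficients, solved by a comparison lemma whose conditions require a long verification [3, Propositions 3–5].

We work instead with the correlation $\gamma_t$ between the residuals and a $\pm1$-valued function built from the cuts. Let $\xi_t$ be the suitably shifted empirical error after $t$ iterations. Up to small additive terms, weak learning gives $\xi_{t-1}\le V\gamma_t$, and the greedy choice gives $t(\xi_t-\xi_{t-1})\le -V\gamma_t$. When these are added the correlation cancels, leaving the increment of $t\xi_t$. No formula for the gain, nonlinear recurrence or initial condition is needed. Since only linear statistics have to be concentrated, the values of the estimators need not be discretized either.

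Several ingredients are borrowed. From [3] we keep the averaging over the level sets of the estimator, the union bound over merge-split histories, and a Markov-type argument for the random cuts. Absolute covariances on cells are used in [9] and in the theory of multicalibration [7]. Stepping along a direction correlated with the residual on a level set is a standard device; see [6, Section 3]. Prescribed step lengths come from the analysis of the Frank–Wolfe method [5], [4] and of relaxed greedy approximation [1]. For trees without merges, a short analysis through the training error is given in [10]. The only result we quote in the proof of the risk bound is Hoeffding's inequality.

In our argument the sampling error competes with the excess risk itself, and not with its square. The algorithm can therefore run longer, with a stopping time that does not involve $V$. In the notation of Section 2 we obtain the following.

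**Corollary 1.** *Assume Hypothesis 1, let $m\ge3$, and stop the Algorithm at $T=\lceil\sqrt{m/\log(m/\delta)}\,\rceil$. Then, with probability greater than $1-\delta$,*
$$\|\hat f_T-f_\rho\|_\rho^2\le 64\max(M^2,V^2)\left(\frac{\log(m/\delta)}{m}\right)^{1/4}.$$

Section 2 recalls the setting and proves the risk bound (Theorem 1) and Corollary 1. Section 3 gives a brief proof of the sufficient condition for weak learning found in [3]. Appendix A proves the three propositions used in Section 2.

## 2. The learning problem

Let $(x_i,y_i)$, $i=1,\dots,m$, be independent samples from a probability measure $\rho$ on $X\times[-M,M]$, with marginal $\rho_X$ and regression function $f_\rho$. We write $\mathbb E$ for integration in $(x,y)$ against $\rho$, and $\hat{\mathbb E}$ for the average over the sample. The expected and empirical errors of $u:X\to\mathbb R$ are
$$\mathcal E[u]=\mathbb E(u-y)^2,\qquad \hat{\mathcal E}[u]=\hat{\mathbb E}(u-y)^2,$$
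and $\mathcal E[u]-\mathcal E[f_\rho]=\|u-f_\rho\|_\rho^2$, the norm being that of $L^2(\rho_X)$.

For a finite partition $\mathcal P$ of $X$, the estimator $\hat f_{\mathcal P}$ equals, on each cell, the mean of the labels observed there. On cells without samples it takes any fixed value in $[-M,M]$. It minimizes $\hat{\mathcal E}$ among all real functions constant on the cells of $\mathcal P$, and $\hat{\mathbb E}[(y-\hat f_{\mathcal P})u]=0$ for every such function $u$.

### 2.1. Splits

Let $\mathcal C$ be a family of measurable subsets of $X$, called cuts, with a probability measure $\pi$. To split a set $b$ by $c\in\mathcal C$ is to replace it with $b\cap c$ and $b\setminus c$. We put $\phi_c=2\chi_c-1$, where $\chi_c$ is the indicator of $c$. As is implicit in [3], $\phi_c(x)$ is jointly measurable in $(c,x)$.

### 2.2. The algorithm

Fix $0<\delta\le1$. The parameters of [3] are
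$$n_t=2t+5,\qquad B_t=\lceil\sqrt{n_t}\,\rceil,\qquad s_t=\left\lceil4\sqrt{n_t}\,\log\frac{6n_t^{5/2}}{5\delta}\right\rceil .$$

**Algorithm.** Start from $\mathcal P_0=\{X\}$ and write $\hat f_t=\hat f_{\mathcal P_t}$. For $t=1,\dots,T$:

- Divide $[-M,M]$ into $2B_t$ intervals of length $M/B_t$, closed on the right, the first also containing $-M$. Their preimages under $\hat f_{t-1}$ are the *bins* of step $t$. Each bin is a possibly empty union of cells of $\mathcal P_{t-1}$.
- Draw a list $\Omega_t$ of $s_t$ cuts from $\pi$, independently of one another, of the sample and of earlier cuts.
- For each bin $b$ and each $c\in\Omega_t$, form a *candidate* partition from $\mathcal P_{t-1}$ by merging the cells in $b$ and splitting $b$ by $c$.
- Let $\mathcal P_t$ be a candidate $\mathcal P$ with the least $\hat{\mathcal E}[\hat f_{\mathcal P}]$, ties being broken by any fixed rule.

The output is $\hat f_T$. The stopping time chosen in [3] is
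$$T(m)=\left\lfloor\frac1{32}\left(\frac{V^4}{M^4}\,\frac{m}{\log^2(m/\delta)}\right)^{1/3}-\frac52\right\rfloor,$$
with $V$ as in Hypothesis 1 below. If $T(m)\le0$, no step is made.

### 2.3. Error analysis

The following is Hypothesis 3 of [3], written with $\phi_c$ in place of $\chi_c$.

**Hypothesis 1.** There is $V>0$ such that, for every probability measure $\nu$ on $X$,
$$\operatorname{var}_\nu^2(f_\rho)\le V^2\int_{\mathcal C}\operatorname{cov}_\nu^2(f_\rho,\phi_c)\,d\pi(c).$$

**Theorem 1.** *Assume Hypothesis 1 and let $W=\max(M,V)$.*

(a) *For each fixed $T\ge1$, with probability greater than $1-\delta$,*
$$\|\hat f_T-f_\rho\|_\rho^2\le\frac{4W^2}{\sqrt T}+50MW\sqrt{\frac{T\log(n_T/\delta)}{m}}.\tag{1}$$

(b) *For $m\ge3$ and $T=T(m)$, with probability greater than $1-\delta$, the output $\hat f$ satisfies*
$$\|\hat f-f_\rho\|_\rho^2\le48\max(M^2,V^2)\left(\frac{M^2}{V^2}\,\frac{\log(m/\delta)}{\sqrt m}\right)^{1/3}.$$

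Part (b) contains [3, Theorem 1], which asserts the same inequality for $m>(V/4M)^2+e$ with confidence $1-2\delta$. Propositions 1–3, stated in the course of the argument, are proved in Appendix A.

*Proof.* A *move* merges some cells of a partition and splits their union by a cut. Call a partition *admissible* if, for some $t\le T$, it is obtained from $\{X\}$ by $t-1$ moves, the $j$-th using a cut from $\Omega_j$, followed by a split of each cell by its own cut from $\Omega_t$. Call a function admissible if it is constant on the cells of an admissible partition. These notions depend on the cuts drawn, but not on the sample.

**Proposition 1.** *Let $\theta=5\sqrt{T\log(n_T/\delta)/m}$. With probability greater than $1-\delta/2$, every admissible function $u$ satisfies*
$$|(\hat{\mathbb E}-\mathbb E)[u]|\le\theta\|u\|_\infty,\qquad |(\hat{\mathbb E}-\mathbb E)[yu]|\le M\theta\|u\|_\infty .$$

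The next statement is the linear form of weak learning. A subscript $b$ refers to $\rho_X$ conditioned on $b$.

**Proposition 2.** *Let $p_t=1/(4\sqrt{n_t})$. With probability greater than $1-\delta/2$, for every $t\le T$ and every bin $b$ of step $t$ with $\rho_X(b)>0$, some $c_b\in\Omega_t$ satisfies*
$$\operatorname{var}_b(f_\rho)\le V|\operatorname{cov}_b(f_\rho,\phi_{c_b})|+p_tV^2 .$$

Assume from now on that both conclusions hold. Define
$$\hat R[u]=\hat{\mathbb E}[u^2-2yu]+\|f_\rho\|_\rho^2,\qquad \xi_t=\hat R[\hat f_t].$$
The difference $\hat R[u]-\hat{\mathcal E}[u]$ does not depend on $u$. Replacing $\hat{\mathbb E}$ by $\mathbb E$ turns $\hat R[u]$ into $\|u-f_\rho\|_\rho^2$, so Proposition 1 gives
$$\big|\hat R[u]-\|u-f_\rho\|_\rho^2\big|\le3M^2\theta\quad\text{for admissible }u\text{ with }|u|\le M.\tag{2}$$

Fix $t\le T$. Let $\mathcal B$ be the partition into the bins of step $t$, and let $g=\hat f_{\mathcal B}$. Define $\sigma:X\to\{\pm1\}$ by $\sigma=\pm\phi_{c_b}$ on each bin $b$, with the sign that makes $\operatorname{cov}_b(f_\rho,\sigma)\ge0$. Let $\bar f$ and $\bar\sigma$ be the $\rho_X$-averages of $f_\rho$ and $\sigma$ on each bin. On bins of measure zero, use any cut of $\Omega_t$ and set $\bar f=\bar\sigma=0$. The functions $g,\sigma,\bar f,\bar\sigma$ are all constant on the cells of one admissible partition, obtained by splitting each cell of $\mathcal P_{t-1}$ by the cut of its bin. Put
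$$\gamma_t=\hat{\mathbb E}[(y-g)\sigma]=\hat{\mathbb E}[(y-g)(\sigma-\bar\sigma)].$$

Average Proposition 2 over the bins. Since $g$ is constant on each of them, we get
$$\|\bar f-f_\rho\|_\rho^2\le V\,\mathbb E[(y-g)(\sigma-\bar\sigma)]+p_tV^2\le V\gamma_t+4MV\theta+p_tV^2 .$$
The second inequality is Proposition 1, applied to the terms $y(\sigma-\bar\sigma)$ and $g(\sigma-\bar\sigma)$. Also $\xi_{t-1}\le\hat R[\bar f]$, because $\bar f$ is constant on the cells of $\mathcal P_{t-1}$. Hence, by (2),
$$\xi_{t-1}\le V\gamma_t+p_tV^2+7MW\theta.\tag{3}$$

The same correlation controls the progress of the Algorithm.

**Proposition 3.** *For every real $\alpha$,*
$$2B_t(\xi_t-\xi_{t-1})\le-2\alpha\gamma_t+\alpha^2+M^2/B_t^2 .$$

Take $\alpha=VB_t/t$, multiply by $t/(2B_t)$, and add (3). The terms in $\gamma_t$ cancel, and
$$t\xi_t-(t-1)\xi_{t-1}\le\frac{V^2B_t}{2t}+\frac{M^2t}{2B_t^3}+p_tV^2+7MW\theta\le\frac{2W^2}{\sqrt t}+7MW\theta .$$
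Here we used $\sqrt{2t}\le B_t\le3\sqrt t$ and $n_t\ge t$, which bound the first three terms by $\frac32$, $\frac14$ and $\frac14$ times $W^2/\sqrt t$. Summing over $t\le T$ and dividing by $T$ gives
$$\xi_T\le 4W^2/\sqrt T+7MW\theta .$$
Since $\hat f_T$ is admissible, (2) now yields (1).

For (b), put $L=\log(m/\delta)>1$ and $\varepsilon=\big(M^2L/(V^2\sqrt m)\big)^{1/3}$, so that $T=\lfloor\varepsilon^{-2}/32-5/2\rfloor$. The excess risk never exceeds $4M^2$, so we may assume $48W^2\varepsilon<4M^2$. Then
$$\varepsilon<\frac1{12},\qquad \frac L{\sqrt m}=\frac{V^2\varepsilon^3}{M^2}<\frac{\varepsilon^2}{12}.$$
The first inequality gives $T\ge2$, and therefore $T\le\varepsilon^{-2}/32<T+7/2<3T$. The second gives $n_T\le\varepsilon^{-2}/16\le m$, and therefore $\log(n_T/\delta)\le L\le L^2$. The right side of (1) is thus at most
$$4\sqrt{96}\,W^2\varepsilon+50W^2\cdot\frac1{\sqrt{32}\,\varepsilon}\cdot\frac{\varepsilon^2}{12}<48W^2\varepsilon.\qquad\square$$

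*Proof of Corollary 1.* Let $r=(\log(m/\delta)/m)^{1/4}$. If $r\ge1/16$, the trivial bound $4M^2$ suffices. Otherwise $r^{-2}\le T\le1.01\,r^{-2}$ and $n_T\le r^{-4}\le m$, so the right side of (1) is at most $55W^2r$. $\square$

## 3. Weak learning in an RKHS

For completeness we also prove [3, Theorem 2], which supplies functions satisfying Hypothesis 1. The argument is the Cauchy–Schwarz step of [3], carried out in $L^2(\pi)$ so that no integral operator is needed.

Let $D(x,x')$ be the $\pi$-probability that a cut separates $x$ from $x'$. Let $\mathcal H$ be the reproducing kernel Hilbert space of the positive semidefinite kernel
$$K(x,x')=1-2D(x,x')=\int_{\mathcal C}\phi_c(x)\phi_c(x')\,d\pi(c).$$

**Theorem 2.** *For every $f\in\mathcal H$ and every probability measure $\nu$ on $X$,*
$$\operatorname{var}_\nu^2(f)\le\|f\|_{\mathcal H}^2\int_{\mathcal C}\operatorname{cov}_\nu^2(f,\phi_c)\,d\pi(c).$$
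*In particular, Theorem 1 and Corollary 1 apply whenever $\|f_\rho\|_{\mathcal H}\le V$.*

*Proof.* For a finite sum $f=\sum_i r_iK(w_i,\cdot)$, put $a(c)=\sum_i r_i\phi_c(w_i)$. Then $f=\int a(c)\phi_c\,d\pi(c)$ and $\int a^2\,d\pi=\|f\|_{\mathcal H}^2$. Hence
$$\operatorname{var}_\nu(f)=\int_{\mathcal C} a(c)\operatorname{cov}_\nu(f,\phi_c)\,d\pi(c),$$
and the Cauchy–Schwarz inequality gives the claim for $f$. Such sums are dense in $\mathcal H$. Since $K(x,x)=1$, convergence in $\mathcal H$ implies uniform convergence, and the inequality passes to the limit. $\square$

## Appendix A. Proofs of Propositions 1, 2, and 3

*Proof of Proposition 1.* Condition on the cuts, and regard the $S=s_1+\dots+s_T$ draws as distinct letters.

In the construction of an admissible partition, $X$ and the two parts produced by each of the $t-1$ moves form a list of $2t-1$ cells, empty ones included. Each of these cells is consumed exactly once, either in a move or in the final round of splits. Record for each cell the letter of the cut used on that occasion.

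The resulting word determines the partition. Indeed, move $j$ merges exactly the cells whose letter lies in $\Omega_j$ and splits their union by that letter; if there are no such cells, it produces two empty ones. The letters in $\Omega_t$ describe the final round. So there are at most $\sum_{t\le T}S^{2t-1}\le S^{2T}$ admissible partitions. Each has at most $2T$ nonempty cells, since a move increases their number by at most one. Consequently there are at most $(2S)^{2T}$ admissible functions with values $\pm1$.

Write $N=n_T\ge7$. From $\log a\le\sqrt a$ we get
$$s_T\le12\sqrt N\log(N/\delta)+1\le13N/\delta,\qquad 2S\le Ns_T\le(N/\delta)^4 .$$

Hoeffding's inequality [8] states that the mean of $m$ i.i.d. variables in $[-1,1]$ deviates from its expectation by more than $\theta$ with probability at most $2e^{-m\theta^2/2}$. Apply it to $u$ and to $yu/M$ for every admissible $u$ with values $\pm1$. The total probability of failure is at most
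$$4(N/\delta)^{8T}(N/\delta)^{-25T/2}<\delta/2 .$$
Finally, an admissible function with $\|u\|_\infty\le1$ is a convex combination of $\pm1$-valued functions constant on the same cells. The general case follows by linearity. $\square$

*Proof of Proposition 2.* Condition on the sample and on $\Omega_1,\dots,\Omega_{t-1}$. This fixes the bins of step $t$. For a bin $b$ of positive measure, put
$$v=\operatorname{var}_b(f_\rho),\qquad Z(c)=V|\operatorname{cov}_b(f_\rho,\phi_c)|,\qquad G=\{c:\ Z(c)\ge v-p_tV^2\}.$$
We claim that $\pi(G)\ge p_t$. If $v\le p_tV^2$, then $G=\mathcal C$. Otherwise $Z^2\le v(v-p_tV^2)$ outside $G$, while $Z^2\le V^2v$ everywhere by the Cauchy–Schwarz inequality. Hypothesis 1 then gives
$$v^2\le\int Z^2\,d\pi\le v(v-p_tV^2)+V^2v\,\pi(G),$$
which proves the claim.

Thus $\Omega_t$ misses $G$ with probability at most $e^{-p_ts_t}\le\delta n_t^{-5/2}$. There are $2B_t\le4\sqrt{n_t}$ bins at step $t$, so the total probability of failure is at most
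$$4\delta\sum_{t\ge1}(2t+5)^{-2}\le 2\delta/5 .\qquad\square$$

*Proof of Proposition 3.* For each of the $2B_t$ bins $b$, let $u_b$ equal $g+\alpha\sigma$ on $b$ and $\hat f_{t-1}$ elsewhere. This function is constant on the cells of a candidate partition, so $\hat{\mathcal E}[\hat f_t]\le\hat{\mathcal E}[u_b]$. Subtract $\hat{\mathcal E}[\hat f_{t-1}]$ and sum over the bins. Since they partition $X$ and $\sigma^2=1$,
$$2B_t(\xi_t-\xi_{t-1})\le\hat{\mathcal E}[g+\alpha\sigma]-\hat{\mathcal E}[\hat f_{t-1}]=-2\alpha\gamma_t+\alpha^2+\hat{\mathcal E}[g]-\hat{\mathcal E}[\hat f_{t-1}].$$
By orthogonality, the last difference equals $\hat{\mathbb E}(g-\hat f_{t-1})^2$. On a bin containing samples, $g$ is the empirical mean of $\hat f_{t-1}$, whose values there lie in an interval of length $M/B_t$. The difference is therefore at most $M^2/B_t^2$. $\square$
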